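\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amsthm,amssymb,times}

\newcommand{\bet}{\boldsymbol{\beta}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Rd}{\mathbb{R}^{\delta}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\RD}[2]{\mathrm{RD}(#1,#2)}
\newcommand{\CR}[2]{\mathrm{CR}(#1,#2)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Counting on average -- A short proof of the counting rule for the basic factor model}
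\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance identification in a sparse factor model can be certified by counting non-zero rows in the loading matrix.
This rests on a theorem of Fr\"uhwirth-Schnatter, Hosszejni and Lopes, by which a counting rule is equivalent, up to a null set, to the extended row deletion property.
Earlier arguments use either an induction over generalized lower triangular (GLT) structures or the duality theorem for bipartite matchings.
We derive the theorem from a single expectation, the mean number of solutions of a random linear system modulo a prime.
The proof needs no induction, no case analysis and no result from matching theory.
It covers any number of deleted rows and any sparsity pattern, GLT or not.
\end{abstract}

\centerline{JEL classification: C38}

\section{Introduction}

Factor analysis, in the tradition of \citet{thu}, explains the dependence among $m$ measurements by a small number $r$ of latent variables.
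In the basic model, the covariance matrix splits as $\Om=\bet\bet^\top+\Sig$, where $\bet$ is an $m\times r$ loading matrix and $\Sig$ is diagonal.
Before the loadings can be interpreted, this split has to be unique.
\citet{ar} showed that it is unique if two disjoint submatrices of rank $r$ survive the removal of any one row of $\bet$, and \citet{ts} studied the analogous property for $s$ removed rows.

These rank conditions involve the unknown values of the loadings.
\citet{sato} found a necessary condition that involves only the position of the zeros: any $q$ columns must together have at least $2q+s$ non-zero rows.
The main result of \citet[Theorem~3]{fhl} is that, for generalized lower triangular (GLT) structures, this counting rule is also sufficient outside a null set.
The simplest proof we know of is that of \citet[Theorem~4]{hf}, which dispenses with the GLT assumption.
It duplicates the columns, passes to a bipartite graph and invokes K\H{o}nig's theorem on matchings and vertex covers.
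Matchings also underlie the more general identification criteria of \citet{skpd}.

In this work, we prove the theorem directly.
We fill two copies of the sparsity pattern with random residues modulo a prime, place them side by side, and count the vectors in the kernel.
A set of $q$ columns then supplies $2q$ unknowns, and each of its non-zero rows supplies one equation.
The counting rule says that the unknowns never outnumber the equations, and this makes the average kernel so small that some kernel must be trivial.

Two ingredients are borrowed.
The use of two copies of the columns comes from \citet{hf}.
Computing the mean size of a kernel by summing over vectors is a standard device for random matrices over finite fields, see e.g.\ \citet{lw} and, for a deep study of matrices with prescribed zeros, \citet{rv}.
Our contribution is the observation that this elementary mean can replace the matching theorem altogether.

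The remaining sections are arranged in the following way.
Section~\ref{sec:role} fixes the definitions and reviews the earlier proofs.
Section~\ref{sec:main} states the theorem and its consequences, and Section~\ref{sec:conc} concludes.
Complete proofs are collected in Appendix~\ref{app}.

\section{The role of counting rules in factor analysis}\label{sec:role}

Let $\mathbf{y}_t=\bet\mathbf{f}_t+\boldsymbol{\epsilon}_t$, where $\mathbf{f}_t\sim\mathcal{N}_r(\mathbf{0},\Id_r)$ and $\boldsymbol{\epsilon}_t\sim\mathcal{N}_m(\mathbf{0},\Sig)$ are independent and $\Sig$ is diagonal and positive definite.
The distribution of $\mathbf{y}_t$ depends on the parameters only through
\begin{equation}\label{eq:cov}
\Om=\bet\bet^\top+\Sig .
\end{equation}
\emph{Variance identification} holds if all decompositions (\ref{eq:cov}) of $\Om$ with $r$ factors share the same $\Sig$.

\paragraph*{The row deletion property.}
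For a set $A$ of row indices, $\bet_A$ denotes the submatrix formed by these rows.
Throughout, $r\geq1$ and $0\leq s\leq m$ are integers.

\begin{defn}[\bf Extended row deletion property $\RD{r}{s}$]
An $m\times r$ matrix $\bet$ satisfies $\RD{r}{s}$ if, after any removal of at most $s$ rows, there are disjoint sets $A$ and $B$ of remaining rows such that $\bet_A$ and $\bet_B$ have rank $r$.
\end{defn}

\noindent
Removing exactly $s$ rows defines the same property, and $A$ and $B$ can always be shrunk to $r$ rows each.
The condition of \citet{ar} is $\RD{r}{1}$.

\paragraph*{Sparse loading matrices.}
For a binary $m\times r$ matrix $\del$, let $\Rd$ be the space of real $m\times r$ matrices $\bet$ with $\beta_{ij}=0$ whenever $\delta_{ij}=0$.
It carries the Lebesgue measure of the free entries.
For a set $J\subseteq\{1,\ldots,r\}$ of columns, we say that row $i$ \emph{meets} $J$ if $\delta_{ij}=1$ for some $j\in J$.
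The number of rows that meet $J$ is denoted by $n(J)$.

\begin{defn}[\bf Counting rule $\CR{r}{s}$]
The matrix $\del$ satisfies $\CR{r}{s}$ if $n(J)\geq 2|J|+s$ for every non-empty set $J$ of columns.\footnote{Definition~6 of \citet{fhl} prints $2\ell+s$ for $2q+s$, where $q=|J|$. The intended bound is the one used in their Corollaries~4 and~5.}
\end{defn}

\noindent
For $s=1$ the bounds are $3,5,7,9,\ldots$, and the condition is known as the 3579 rule.

\paragraph*{GLT structures.}
The \emph{pivot row} of a non-zero column is the row of its first non-zero entry.
A matrix is \emph{unordered GLT} if its columns are non-zero and have distinct pivot rows.
It is \emph{ordered GLT} if, in addition, the pivot rows increase from left to right and the first non-zero entry of each column is positive.
A \emph{signed permutation}, i.e.\ a reordering of the columns combined with sign changes, turns any unordered GLT matrix into an ordered one.

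\paragraph*{Earlier proofs.}
\citet{fhl} argue by induction on $r$.
They split off the first column of a GLT matrix, track how the deleted rows fall into the resulting blocks, and extend two submatrices of rank $r-1$ in three separate cases.\footnote{In the version of January 2023, this step needs repair when $d_1=1$ in their notation, as happens for a dense lower triangular pattern. The vector $\mathbf{b}$ has $s_1$ entries, of which at least $2+s_1-d_1$ are claimed to be non-zero.}

\citet{hf} build a bipartite graph with one vertex for each remaining row and two for each column.
They show that no vertex cover has fewer than $2r$ vertices, obtain a matching of size $2r$ from K\H{o}nig's theorem, and convert the matching into two generically non-zero determinants.
The difficulty lies in the quoted theorem, or equivalently in the marriage theorem of \citet{hall}.
To become self-contained, their argument has to be joined to a proof of that result, for instance by a two-case induction \citep{hv}, by removing edges one at a time \citep{rado}, or by linear algebra with indeterminate entries \citep{edm}.
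The last of these is the nearest to our approach.
A recent review of linear versions of the marriage theorem is given by \citet{wea}.

\section{Variance identification through averaging}\label{sec:main}

\subsection{The counting rule and the row deletion property}

\begin{thm}\label{thm:main}
For every binary $m\times r$ matrix $\del$, the following is true:
\begin{enumerate}
\item[(a)] If $\CR{r}{s}$ fails for $\del$, then no $\bet\in\Rd$ satisfies $\RD{r}{s}$.
\item[(b)] If $\CR{r}{s}$ holds for $\del$, then almost every $\bet\in\Rd$ satisfies $\RD{r}{s}$.
\end{enumerate}
\end{thm}

\noindent
This contains Theorem~3 of \citet{fhl}.
There, $\del$ is unordered GLT, and $\bet$ ranges over the matrices with zero pattern exactly $\del$ and over their signed permutations.
The matrices with zero pattern exactly $\del$ have full measure in $\Rd$, and each of the finitely many signed permutations preserves both Lebesgue measure and the rank of every $\bet_A$.

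The proof in Appendix~\ref{app} rests on one computation.
Once at most $s$ rows have been deleted, the counting rule leaves $n(J)\geq2|J|$.
If $\Um$ and $\Vm$ are random fillings of the remaining pattern, then the system $\Um\xv+\Vm\zv=\mathbf{0}$ has on average
\[
\sum_{J\subseteq\{1,\ldots,r\}}\frac{(p^2-1)^{|J|}}{p^{\,n(J)}}
\]
solutions modulo a prime $p$.
No term exceeds 1, so the average is at most $2^r$, however large $p$ is.
In contrast, a system with a non-zero solution has at least $p$ solutions.

For illustration, take $r=2$, $p=5$ and the pattern
\[
\del^\top=\begin{pmatrix}1&0&1&1&0\\0&1&0&1&1\end{pmatrix},
\]
which satisfies the 3579 rule.
Without the first row of $\del$, the counts are $n(\{1\})=2$, $n(\{2\})=3$ and $n(\{1,2\})=4$.
The average equals $1+\frac{24}{25}+\frac{24}{125}+\frac{576}{625}<5$, so some filling makes the $4\times4$ matrix $(\Um\;\Vm)$ non-singular.
Expanding its determinant yields the two required sets of rows, for instance $\{2,3\}$ and $\{4,5\}$.

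\subsection{Identification of GLT structures}

Two known steps lead from Theorem~\ref{thm:main} to identification of the model.
One is Theorem~5.1 of \citet{ar}.
The other is the existence and uniqueness of the GLT representation, together with its construction by a QR decomposition, due to \citet[Theorems~1 and~2]{fhl} and recalled in Lemma~\ref{lem:glt}.
Neither is used for Theorem~\ref{thm:main}.
We prove both in Appendix~\ref{app}, so that their identification rule, Corollary~\ref{cor:id} below, is self-contained as well.

\begin{lem}[GLT representation]\label{lem:glt}
For every $m\times r$ matrix $\bet$ of rank $r$, exactly one ordered GLT matrix $\Lam$ of the same size satisfies $\Lam\Lam^\top=\bet\bet^\top$.
It equals $\bet\Gm$ for a unique orthogonal matrix $\Gm$.
\end{lem}

\begin{cor}[Identification under the 3579 rule]\label{cor:id}
If $\del$ satisfies $\CR{r}{1}$, then almost every $\bet\in\Rd$ has the following property.
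Whenever $\bet\bet^\top+\Sig=\tilde\bet\tilde\bet^\top+\tilde\Sig$ with an $m\times r$ matrix $\tilde\bet$ and diagonal matrices $\Sig$ and $\tilde\Sig$:
\begin{enumerate}
\item[(a)] $\tilde\Sig=\Sig$ and $\tilde\bet\tilde\bet^\top=\bet\bet^\top$.
\item[(b)] If $\bet$ and $\tilde\bet$ are unordered GLT, then $\tilde\bet$ is a signed permutation of $\bet$.
\end{enumerate}
\end{cor}

\subsection{Relation to the marriage theorem}

In the present approach, the theorem of \citet{hall} is a consequence of the counting rule.

\begin{cor}[Marriage theorem]\label{cor:hall}
Let $\Hm$ be a binary matrix with $r$ columns in which every set $J$ of columns is met by at least $|J|$ rows.
Then there are distinct rows $i_1,\ldots,i_r$ with $H_{i_j,j}=1$ for all $j$.
\end{cor}

\noindent
The deduction in Appendix~\ref{app} uses Theorem~\ref{thm:main}(b) only for lower triangular patterns and for one arbitrary value of $s$.
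Hence even the GLT version of the theorem contains the marriage theorem.
A proof that quotes Hall or K\H{o}nig therefore reduces the theorem to an equivalent statement, and the work of proving that statement remains.
Here, the expectation (\ref{eq:mean}) does this work.

\section{Concluding remarks}\label{sec:conc}

We have shown that the counting rule yields the extended row deletion property through a comparison of equations and unknowns.
Calculating modulo a prime turns this comparison into a finite sum.
That sum takes the place of the bipartite graph, the bound on its vertex covers, and the matching theorem with its proof.
The argument also accounts for the form of the bound $2q+s$: two submatrices require $2q$ equations, and $s$ equations may be lost through deletion.
The GLT structure is needed only afterwards, to fix the rotation.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

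\section{Proofs}\label{app}

\paragraph*{Proof of Theorem~\ref{thm:main}.}
For part~(a), choose $J\neq\emptyset$ with $n(J)<2|J|+s$ and delete $\min(s,n(J))$ of the rows that meet $J$.
Fewer than $2|J|$ such rows remain.
Of any two disjoint sets of remaining rows, one therefore contains fewer than $|J|$ rows that meet $J$.
In the corresponding submatrix of $\bet$, the columns in $J$ are linearly dependent, so the rank is less than $r$.

For part~(b), it suffices to treat one fixed deletion of at most $s$ rows, since there are finitely many.
We keep the notation $\del$, $\bet$ and $n(J)$ for what remains, so that $n(J)\geq2|J|$ for all $J$, including $J=\emptyset$.

Fix a prime $p>2^r$, and let $\Fp$ be the field of residues modulo $p$.
Draw $\Um,\Vm\in\Rd$ with all free entries independent and uniform on $\{0,\ldots,p-1\}$.
Let $N$ be the number of solutions $(\xv,\zv)\in\Fp^r\times\Fp^r$ of
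\[
\Um\xv+\Vm\zv\equiv\mathbf{0}\pmod p .
\]
For each $J$, exactly $(p^2-1)^{|J|}$ pairs $(\xv,\zv)$ have $\{j:(x_j,z_j)\neq(0,0)\}=J$.
Fix such a pair.
In a row that meets $J$, some free entry has a non-zero coefficient, so the equation holds with probability $1/p$.
Every other row reads $0\equiv0$.
As the rows are independent,
\begin{equation}\label{eq:mean}
\mathrm{E}(N)=\sum_{J\subseteq\{1,\ldots,r\}}\frac{(p^2-1)^{|J|}}{p^{\,n(J)}}\leq 2^r<p .
\end{equation}
Choose a realization with $N<p$.
A non-zero solution would have $p$ distinct multiples, so there is none, and $(\Um\;\Vm)$ has rank $2r$ over $\Fp$.
Hence one of its $2r\times2r$ minors is non-zero modulo $p$, and thus non-zero as an integer.

Laplace expansion along the first $r$ columns writes this minor as a sum of terms $\pm\det\Um_A\det\Vm_B$, where $A$ and $B$ are disjoint sets of $r$ rows.
Take $A$ and $B$ from a non-zero term.
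The polynomials $\det\bet_A$ and $\det\bet_B$ on $\Rd$ are non-zero at $\Um$ and at $\Vm$, respectively.
A real polynomial that is not identically zero vanishes only on a null set, so $\bet_A$ and $\bet_B$ both have rank $r$ for almost every $\bet$. \qed

\paragraph*{Proof of Lemma~\ref{lem:glt}.}
If $\Lam\Lam^\top=\bet\bet^\top$, then $\Lam$ and $\bet$ have the same column space, so $\Lam=\bet\Gm$ for a unique $r\times r$ matrix $\Gm$.
This matrix is orthogonal, because $\bet(\Gm\Gm^\top-\Id_r)\bet^\top=\mathbf{0}$ and $\bet$ has rank $r$.
It remains to show that exactly one orthogonal $\Gm$ makes $\bet\Gm$ ordered GLT.

Let $l_1<\ldots<l_r$ index the rows of $\bet$ that are not in the span of the rows above them, and let $\bet_L$ be the non-singular matrix they form.
These indices are the same for $\bet\Gm$.
In an ordered GLT matrix they are the pivot rows, since the rank of the first $i$ rows equals the number of pivot rows among them.
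Thus, if $\bet\Gm$ is ordered GLT, then $\bet_L\Gm$ is lower triangular with a positive diagonal.
Equivalently, $\bet_L^\top=\Gm\mathbf{R}$ with $\mathbf{R}$ upper triangular with a positive diagonal.
This is the QR decomposition of $\bet_L^\top$, which exists and is unique.

Conversely, take this $\Gm$.
Entry $(l_j,j)$ of $\bet\Gm$ is positive.
Every row above row $l_j$ lies in the span of rows $l_1,\ldots,l_{j-1}$, all of which vanish in column $j$.
Hence $\bet\Gm$ is ordered GLT. \qed

\paragraph*{Proof of Corollary~\ref{cor:id}.}
By Theorem~\ref{thm:main}(b), we may assume that $\bet$ satisfies $\RD{r}{1}$, and we follow \citet{ar}.
Fix a row $i$, and choose disjoint sets $A$ and $B$ of $r$ other rows with $\bet_A$ and $\bet_B$ non-singular.
Consider the submatrices of $\bet\bet^\top$ and $\tilde\bet\tilde\bet^\top$ with rows $A\cup\{i\}$ and columns $B\cup\{i\}$.
Both have order $r+1$ and are therefore singular.
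They agree except possibly at position $(i,i)$, so subtracting their determinants gives
\[
(\tilde\Sigma_{ii}-\Sigma_{ii})\det\bet_A\det\bet_B=0 .
\]
As $i$ was arbitrary, part~(a) follows.
For part~(b), signed permutations turn $\bet$ and $\tilde\bet$ into ordered GLT matrices, and these coincide by part~(a) and Lemma~\ref{lem:glt}. \qed

\paragraph*{Proof of Corollary~\ref{cor:hall}.}
Fix any $s\geq0$ and form $\del$ by stacking $\Id_r$, $\Hm$ and $s$ rows of ones.
This pattern is lower triangular and satisfies $\CR{r}{s}$.
By Theorem~\ref{thm:main}(b), some $\bet\in\Rd$ has two disjoint non-singular $r\times r$ submatrices that avoid the last $s$ rows.
Pick a non-zero term in the Leibniz formula for each of the two determinants.
This assigns to every column $j$ two rows $i$ with $\delta_{ij}=1$, and all $2r$ assigned rows are distinct.
At most one of the two rows of column $j$ belongs to the block $\Id_r$, so we can take $i_j$ to be one that belongs to $\Hm$. \qed

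\end{document}
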